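# Parameter-Dependent Poisson Equations Beyond the Stability Domain: Stochastic Approximation with One Unstable Direction

Claude

*Autonomous unpublished manuscript*

***Abstract*— The ODE analysis of stochastic approximation in a Markovian framework presupposes that the chain is stable at every parameter value visited. We remove this hypothesis for chains that can escape along one coordinate, such as a queue length, and become translation invariant far along it. We assume drift, minorization and Lipschitz conditions, and an update function that converges exponentially fast along that coordinate. A Poisson equation with two constants is shown to have solutions that are Lipschitz in the parameter across the stability boundary. It follows that the algorithm with gain 1/n, projected on a box, tracks a reflected ODE with one additional variable. Under a stability condition on this ODE we obtain the rate $n^{-1/2}$ for the moments of the error. We also show that the classical ODE can give a wrong prediction, and that a simple normalization of the gain makes it valid again, without knowledge of the stability domain.**

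## I. Introduction

Many algorithms of recursive identification and adaptive control tune a parameter of a system while the system is running. In a Markovian framework they take the form

$$X_{n+1}\sim P_{\theta_n}(X_n,\cdot),\qquad \theta_{n+1}=\Pi\big(\theta_n+\gamma_nH_{\theta_n}(X_{n+1})\big), \tag{1}$$

where $\Pi$ is the projection on a compact box $\Theta\subset\mathbb R^k$. The ODE method of Ljung [15] compares $\theta_n$ with the solutions of $\dot\theta=h(\theta)$, where $h(\theta)$ is the long-run average of $H_\theta$ when $\theta$ is frozen. We call this the classical ODE.

In the theory of Benveniste, Métivier and Priouret [3] the comparison rests on the Poisson equation $(I-P_\theta^*)u_\theta=H_\theta-h(\theta)$. Carè, Csáji, Gerencsér, Gerencsér and Rásonyi [7] proved that its solution is Lipschitz in $\theta$ for Lipschitz kernels satisfying the conditions of Hairer and Mattingly [11]. Their motivation was the rate of convergence of the moments of the error. They also relaxed the requirement of a common one-step Lyapunov function.

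This analysis takes place inside the stability domain, the set of $\theta$ for which $P_\theta$ has an invariant probability measure. However, that set depends on the system being learned. An unknown demand decides which prices overload a queue, and an unknown plant decides which feedback gains stabilize it. We therefore ask what (1) does when it is free to leave the stability domain.

The moment bounds of [6] use a uniform drift condition. In [1] and [2] ergodicity may deteriorate towards the edge of the parameter set, but the kernels remain stable. The theory for compact state spaces [5] gives only a differential inclusion when there are several invariant measures, as happens after compactification. Comte et al. [8] allow unstable policies and obtain convergence with high probability from a neighbourhood of the optimum. Safeguards for an unknown stability domain are examined numerically in [13].

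We answer the question for chains with one unstable direction, called the height. The tool is the equation

$$(I-P_\theta^*)u_\theta(x)=f_\theta(x)-f^\infty(\theta)-c_f(\theta)\,b(x), \tag{2}$$

where $f^\infty(\theta)$ is the mean of $f_\theta$ at infinite height and $b$ is the indicator of a fixed set of low states. Under the assumptions of Section II, which require in particular that $f$ and $H$ do not grow with the height, we prove the following.

- Equation (2) has a solution that is Lipschitz on all of $\Theta$, uniformly in the height. Stable, critical and transient kernels are covered together (Theorem 2).
- With gain $1/(n+1)$, the parameter and the scaled height jointly track a reflected ODE. If this ODE has a globally attracting equilibrium with local exponent above $1/2$, the error is $O(n^{-1/2})$ in $L^q$ from every initial condition (Theorem 3).
- The algorithm can cycle forever even if $h(\theta)=-\theta$ on all of $\Theta$ and both the initial value and the root are stable (Theorem 4).
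- With gain $1/(n+1+\ell_n\log n)$, where $\ell_n$ is the current height, the classical ODE is valid on all of $\Theta$. A globally attracting root in the stability domain, with local exponent above $1/2$, is found at rate $n^{-1/2}$ in probability (Theorem 5).

For a single kernel, Poisson equations without positive recurrence have been studied before. See Neveu [17] for bounded solutions for Harris chains, Glynn [10] for the M/G/1 queue, and Bini et al. [4] for quasi-birth-and-death processes. What is needed here is regularity in $\theta$ through the change of regime. Averaging over a fast variable that may sit at infinity appears in the work of Hunt and Kurtz [12] on loss networks.

The paper is organized as follows. Section II gives the assumptions and examples, and Section III treats equation (2). The reflected ODE is derived in Section IV. Section V returns to the classical ODE, and Section VI discusses the limits of the results.

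## II. Markov Chains with One Unstable Direction

Let $\mathbf Y$ be a measurable space and let $\mathbf X\subset\mathbf Y\times[0,\infty)$ be measurable. For $x=(y,\ell)$ we call $y$ the *phase* and $\ell$ the *height*. Let $P_\theta$, $\theta\in\Theta$, be jointly measurable Markov kernels on $\mathbf X$. As in [7], $P_\theta^*$ denotes their action on functions.

Write $\xi_{n+1}=\ell_{n+1}-\ell_n$, and let $\tilde P_\theta(x,\cdot)$ be the law of $(y_1,\xi_1)$ given $X_0=x$. Fix a measurable $V:\mathbf Y\to[1,\infty)$, also regarded as a function of $x$, and constants $\eta_0>0$ and $q\ge6$. For signed measures on $\mathbf Y\times\mathbb R$ set

$$\|m\|=\int V(y)e^{\eta_0|\xi|}\,|m|(\mathrm dy,\mathrm d\xi). \tag{3}$$

The letter $C$ denotes constants that may change from line to line, and $a^\pm=\max(\pm a,0)$.

*Assumption 1 (Uniform Drift Condition for the Phase):* There are $\varrho\in(0,1)$ and $K>0$ such that, for all $\theta$ and $x$,

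$$\int\big(V(y')e^{\eta_0|\xi|}\big)^{2q}\tilde P_\theta(x;\mathrm dy',\mathrm d\xi)\le(\varrho V(y))^{2q}+K^{2q}. \tag{4}$$

*Remark 1:* Nothing is assumed about the sign of the drift of the height. By Jensen's inequality,

$$\|\tilde P_\theta(x,\cdot)\|\le\varrho V(x)+K. \tag{5}$$

For a fixed initial state and any adapted sequence of parameters, iterating (4) gives

$$\sup_n\mathbb E\big[V(X_n)^{2q}+|\xi_{n+1}|^{2q}\big]<\infty. \tag{6}$$

*Assumption 2 (Translation Invariance at Infinity):* There are Markov kernels $Q_\theta$ from $\mathbf Y$ to $\mathbf Y\times\mathbb R$ such that, with $\Delta_\theta(x)=\tilde P_\theta(x,\cdot)-Q_\theta(y,\cdot)$,

$$\|Q_\theta(y,\cdot)\|\le CV(y),\qquad \|Q_\theta(y,\cdot)-Q_{\theta'}(y,\cdot)\|\le C|\theta-\theta'|V(y),$$

$$\|\Delta_\theta(x)\|\le CV(y)e^{-\eta_0\ell},\qquad \|\Delta_\theta(x)-\Delta_{\theta'}(x)\|\le C|\theta-\theta'|V(y)e^{-\eta_0\ell}.$$

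For each $\theta$, the $\mathbf Y$-marginal $\bar Q_\theta$ has an invariant probability measure $\nu_\theta$. Moreover, $|\bar Q_\theta^{*n}F-\nu_\theta(F)|\le C_\theta\rho_\theta^nV$ whenever $|F|\le V$, with $\rho_\theta<1$.

The last requirement holds if $\bar Q_\theta$ satisfies the drift and minorization conditions of [7]. Next, put $\mathcal S(L,R)=\{x:V(x)\le R,\ |\ell-L|\le R\}$.

*Assumption 3 (Local Minorization at Every Height):* There are a constant $R_0$ and probability measures $\bar\mu_L$, $L\ge0$, with $\bar\mu_L(\mathcal S(L,R_0))=1$ and the following property. For every $\theta$ and $R$ there are $r\ge1$ and $\alpha>0$ such that

$$\frac1r\sum_{j=1}^rP_\theta^j(x,\cdot)\ge\alpha\bar\mu_L\qquad\text{for all }L\ge0,\ x\in\mathcal S(L,R).$$

Assumptions 1–3 are in force throughout. We set $B=\mathcal S(0,R_0)$ and $b=\mathbf 1_B$.

*Definition 1:* For $0<\eta\le\eta_0$, let $\mathcal L_\eta$ be the Banach space of measurable functions with

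$$\|f\|_\eta=\sup_x\frac{|f(x)|}{V(x)e^{-\eta\ell}}<\infty.$$

A family $f_\theta(x)=F_\theta(y)+\tilde f_\theta(x)$ is *admissible* if $\theta\mapsto F_\theta$ is a Lipschitz map into the space with norm $\sup|F|/V$, and $\theta\mapsto\tilde f_\theta$ is a Lipschitz map into some $\mathcal L_\eta$. Its *mean at infinity* is $f^\infty(\theta)=\nu_\theta(F_\theta)$. Vector-valued families are treated componentwise.

By (5) and Assumption 2, the operators $P_\theta^*$ are bounded on each $\mathcal L_\eta$ and Lipschitz in $\theta$ in operator norm. The mean increment $d_\theta=P_\theta^*\ell-\ell$ is admissible, and we put

$$\lambda(\theta)=d^\infty(\theta).$$

Corollary 1 will identify $\{\lambda<0\}$ as the stability domain. In the following examples $q$ is arbitrary and $\eta_0$ is chosen small in terms of $q$.

*Example 1 (Waiting times):* Let $\ell_{n+1}=(\ell_n+U_{n+1})^+$, where $U_{n+1}$ has density $p_\theta$. Suppose that $\theta\mapsto p_\theta$ is Lipschitz into $L^1(e^{\delta|u|}\mathrm du)$ for some $\delta>0$, and that each $p_\theta$ is bounded away from zero near the origin. Take $\mathbf Y$ to be a point, $V=1$, $Q_\theta$ the law of $U$, and $\bar\mu_L$ uniform on $[L+1,L+2]$. The kernels $\tilde P_\theta$ and $Q_\theta$ differ only on $\{U<-\ell\}$, which gives Assumption 2. Indicators of the form $\mathbf 1\{\ell>s\}$ are admissible.

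*Example 2 (Tandem queues):* Consider the uniformized chain of two exponential queues in series, with positive rates that are Lipschitz in $\theta$. Suppose only that the first queue is stable on $\Theta$. Let $y$ and $\ell$ be the two queue lengths. Take $V(y)=e^{\delta y}$ with $\delta$ small, and let $\bar\mu_L$ be the point mass at $(0,\lceil L\rceil)$. Here $\Delta_\theta(x)=0$ for $\ell\ge1$.

*Example 3 (Linear systems with multiplicative noise):* Let

$$X_{n+1}=(A_\theta+\sigma W_{n+1})X_n+U_{n+1},\qquad\sigma>0,$$

where all entries of $W_n$ and $U_n$ are independent standard Gaussian variables. The matrices $A_\theta$ are Lipschitz in $\theta$ and need not be stable. Put $\ell=\log\max(1,|x|)$, $y=e^{-\ell}x$ and $V=1$. Then $X_1=e^\ell Z$, with $Z\sim N(A_\theta y,(\sigma^2|y|^2+e^{-2\ell})I)$.

Let $Q_\theta(y,\cdot)$ be the law of $(Z/|Z|,\log|Z|)$ for $Z\sim N(A_\theta y,\sigma^2I)$. For $\ell>0$ the two kernels differ only through the term $e^{-2\ell}$ and on $\{|Z|<e^{-\ell}\}$. Smoothness of the Gaussian density then gives Assumption 2. Assumption 3 holds with $r=1$ and $\bar\mu_L$ uniform on $\{e^L\le|x|\le e^{L+1}\}$. Here $\lambda(\theta)$ is the top Lyapunov exponent. A quadratic polynomial in $x$ with Lipschitz coefficients, divided by $1+|x|^2$, is admissible.

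The phase is handled by the following version of [7, Theorem 2].

*Proposition 1:* If $f$ is admissible, then $f^\infty$ is Lipschitz. There are functions $\chi_\theta(y)$, Lipschitz in $\theta$ for the norm $\sup|\chi|/V$, such that

$$f_\theta-f^\infty(\theta)-(I-P_\theta^*)\chi_\theta \tag{7}$$

is a Lipschitz family in $\mathcal L_\eta$, with the $\eta$ of Definition 1.

*Proof:* Fix $y^\circ\in\mathbf Y$. By the ergodicity in Assumption 2, the operator $\chi\mapsto(I-\bar Q_\theta^*)\chi+\chi(y^\circ)$ is a bijection of the space with norm $\sup|\chi|/V$. It is Lipschitz in $\theta$, and so is its inverse, since $\Theta$ is compact. Let $\chi_\theta$ be the preimage of $F_\theta$. Integration against $\nu_\theta$ gives $\chi_\theta(y^\circ)=f^\infty(\theta)$. Thus (7) equals $\tilde f_\theta+P_\theta^*\chi_\theta-\bar Q_\theta^*\chi_\theta$, and the bounds on $\Delta_\theta$ apply. ■

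## III. Lipschitz Continuity across the Stability Boundary

We first fix $\theta$ and omit it from the notation. The aim is a solution that decays with the height at the same rate as the right hand side. This property will survive perturbation of the kernel, even when $\lambda=0$.

*Theorem 1:* For every sufficiently small $\eta>0$ there is a bounded linear map $f\mapsto(u,c)$ from $\mathcal L_\eta$ to $\mathcal L_\eta\times\mathbb R$ such that

$$(I-P^*)u=f-cb. \tag{8}$$

If $\lambda>0$, the map can be chosen with $c=0$.

*Proof:* We use two standard devices, valid for any kernel $P$.

(a) Let $A$ be a set whose return time $T_A\ge1$ is a.s. finite from every state. Let $P_A$ be the kernel of the chain watched on $A$, and put $f_A(x)=\mathbb E_x\sum_{n<T_A}f(X_n)$. If $(I-P_A^*)v=f_A$ on $A$, then $u(x)=f_A(x)+\mathbb E_xv(X_{T_A})$ solves $(I-P^*)u=f$, provided the expectations converge absolutely.

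(b) Put $P^{[r]}=r^{-1}\sum_{j=1}^rP^j$ and $N=r^{-1}\sum_{j=1}^r\sum_{i<j}P^{*i}$. Then $I-P^{[r]*}=(I-P^*)N$. Hence a solution $v$ for $P^{[r]}$ gives the solution $Nv$ for $P$, as in [7, Theorem 6].

Both operations preserve minorizations of the type in Assumption 3. Indeed, $\sum_{j=1}^rP_A^j\ge\sum_{j=1}^rP^j$ on subsets of $A$, and $(P^{[r]})^j\ge r^{-j}P^j$.

*Step 1: Reduction to bounded $V$.* Choose $R_1\ge R_0$ with $\varrho_1=\varrho+K/R_1<1$. Let $\mathcal C=\{V\le R_1\}$ and $T=T_{\mathcal C}$. By (5) and induction,

$$\mathbb E_x\big[V(X_n)e^{\eta_0(|\xi_1|+\dots+|\xi_n|)};\,T\ge n\big]\le C\varrho_1^nV(x). \tag{9}$$

Therefore $\|f_{\mathcal C}\|_\eta\le C\|f\|_\eta$ and $\mathbb E_xe^{-\eta\ell_T}\le CV(x)e^{-\eta\ell}$. Also $b_{\mathcal C}=b$, since $B\subset\mathcal C$.

Let $\chi$ be given by Proposition 1 for $d$, and put $\varphi=\ell+\chi$. Then $P^*\varphi-\varphi-\lambda\in\mathcal L_{\eta_0}$, and $\varphi-\ell$ is bounded on $\mathcal C$. Take $r$ and $\alpha=\alpha_0$ from Assumption 3 for $R=R_1+1+2\sup_{\mathcal C}|\chi|$. The kernel $G=(P_{\mathcal C})^{[r]}$ on $\mathcal C$ satisfies Assumption 3 and has the following properties.

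- (G1) Its height increments satisfy $\sup_x\mathbb E_xe^{\eta_0|\xi_1|}<\infty$.
- (G2) $G^*\varphi-\varphi=\lambda t(x)+O(e^{-\eta_0\ell})$, where $1\le t(x)\le C$.
- (G3) $G(x,\{\varphi\ge\varphi(x)+1\})\ge\alpha_0$ for all $x\in\mathcal C$.

Property (G1) follows from (9). Property (G2) follows from optional stopping at $T$, justified by (9), and from (b). For (G3), use the minorization with $L=\ell+R$.

By (a) and (b) it suffices to prove the theorem for $G$ on $\mathcal C$. For the rest of the proof $(X_n)$ is the $G$-chain and $\Psi=e^{-\eta\varphi}$, where $\eta\le\eta_1:=\eta_0/2$.

*Step 2: The case $\lambda>0$.* By (G1), (G2) and Taylor's formula, for small $\eta$ there are $\delta>0$ and a set $A=\{\ell\le L_0\}$ such that

$$G^*\Psi\le(1-\delta)\Psi+C\mathbf 1_A.$$

The probability of ever entering $A$ from $x$ is thus at most $C\Psi(x)$. Choose $m$ so that this bound is below $1/2$ after $m$ consecutive steps of the kind in (G3), started in $A$. With probability at least $\alpha_0^m/2$, a visit to $A$ is then followed by at most $m$ further visits. Hence the expected number of visits from $x$ is at most $C\Psi(x)$.

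Summing the drift inequality gives $\sum_nG^{*n}\Psi\le C\Psi$. We may take $u=\sum_nG^{*n}f$ and $c=0$.

*Step 3: An occupation bound for $\lambda\le0$.* The function $e^{-s}-1+s$ is nonnegative, and increasing for $s>0$. So (G2) and (G3) give

$$G^*\Psi/\Psi\ge1-C\eta e^{-\eta_0\ell}+\alpha_0(e^{-\eta}-1+\eta)\ge1+2\delta$$

for $\ell\ge L_0$, where $\delta>0$ and $L_0\ge R_0$ depend on $\eta$.

Let $L\ge L_0$, $\tau_L=\inf\{n\ge0:\ell_n\le L\}$ and $\tilde\Psi=\min(\Psi,Me^{-\eta L})$. We have $\Psi-\tilde\Psi\le e^{\eta L}\Psi^2/M$, and $G^*(\Psi^2)\le C\Psi^2$ by (G1). For a large $M$ independent of $L$, it follows that $G^*\tilde\Psi\ge\tilde\Psi+\delta\Psi$ on $\{\ell>L\}$. Since $0\le\tilde\Psi\le Me^{-\eta L}$, optional stopping yields

$$\sup_{x\in\mathcal C}\mathbb E_x\sum_{n<\tau_L}e^{-\eta\ell_n}\le C_\eta e^{-\eta L}. \tag{10}$$

Moreover, $\tau_L$ is a.s. finite. By (G2) and (10), the process $\varphi(X_{n\wedge\tau_L})-C\sum_{i<n\wedge\tau_L}e^{-\eta\ell_i}$ is a supermartingale with an integrable lower bound. Hence $\ell_{n\wedge\tau_L}$ is a.s. bounded. On $\{\tau_L=\infty\}$, however, (10) forces $\ell_n\to\infty$.

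*Step 4: A bounded solution.* Let $A=\{\ell\le L_0\}$. By (10), $\sup|f_A|\le C_\eta\|f\|_\eta$. For suitable $r$ and $\alpha$, the kernel $(G_A)^{[r]}$ dominates $\alpha\bar\mu_0$ on all of $A$. It is therefore uniformly ergodic, and its invariant measure $\pi$ has $\pi(B)\ge\alpha$.

Put $c=\pi(f_A)/\pi(B)$. Since $f_A-cb$ is centred, the usual series solves its Poisson equation for $(G_A)^{[r]}$. By (b) and (a) we obtain a solution of $(I-G^*)v=f-cb$. It is linear in $f$, and $|c|+\sup|v|\le C_\eta\|f\|_\eta$.

*Step 5: Decay.* We adapt the contraction of oscillations in [11], replacing one step of the chain by a stopping time. Normalize $\|f\|_\eta=1$, and enlarge $L_0$ so that (10) holds for both $\eta$ and $\eta_1$.

Let $x$ have height at least $L\ge L_0$. By (G1) and (10) for $\eta_1$,

$$\mathbb E_xe^{\eta_1(L-\ell_{\tau_L})}\le1+Ce^{\eta_1L}\,\mathbb E_x\sum_{n<\tau_L}e^{-\eta_1\ell_n}\le C.$$

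Choose $R$ such that $X_{\tau_L}\in\mathcal S(L,R)$ with probability at least $1/2$. Take the corresponding $r$ and $\alpha$ for $G$. Let $\tau=\tau_L+j$, where $j$ is independent of the chain and uniform on $\{1,\dots,r\}$. The law $m_x$ of $X_\tau$ satisfies

$$m_x\ge\tfrac\alpha2\bar\mu_L,\qquad m_x\big(e^{\eta_1(L-\ell)^+}\big)\le C_1,\qquad|v(x)-m_x(v)|\le C_\eta e^{-\eta L}.$$

The last inequality follows by optional stopping, using (10) before $\tau_L$ and (G1) for the remaining steps. The constants $\alpha$ and $C_1$ do not depend on $\eta$.

For real $L$, let $\omega(L)$ be the oscillation of $v$ on $\{\ell\ge L\}$. For $L\ge L_0$, take $x,x'$ in this set and cancel the common part $\frac\alpha2\bar\mu_L$ of $m_x$ and $m_{x'}$. This gives

$$v(x)-v(x')\le(1-\tfrac\alpha2)\,\mathbb E\,\omega(L-Z)+2C_\eta e^{-\eta L}. \tag{11}$$

Here $Z$ is the larger of the values of $(L-\ell)^+$ at two points drawn from the normalized remainders, so $\mathbb Ee^{\eta_1Z}\le4C_1$.

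Let $\eta$ be so small that $\kappa=(1-\frac\alpha2)(4C_1)^{\eta/\eta_1}<1$. For $\varepsilon>0$ put

$$\Omega_\varepsilon=\sup_L\frac{\omega(L)}{e^{-\eta L}+\varepsilon}<\infty.$$

Use (11) and Jensen's inequality for $L\ge L_0$, and the boundedness of $v$ for $L<L_0$. We get $\Omega_\varepsilon\le\kappa\Omega_\varepsilon+C_\eta$. Letting $\varepsilon\to0$ gives $\omega(L)\le C_\eta e^{-\eta L}$. Thus $v$ has a limit $v(\infty)$ as $\ell\to\infty$, and $u=v-v(\infty)$ has the required properties. ■

We now let $\theta$ vary. The next theorem is the basis of all later results.

*Theorem 2:* Let Assumptions 1–3 hold and let $f$ be admissible. Then there are a Lipschitz function $c_f$ and an admissible family $(u_\theta)$ solving (2) for all $\theta\in\Theta$. In particular,

$$|u_\theta(x)|\le CV(x),\qquad|u_\theta(x)-u_{\theta'}(x)|\le CV(x)|\theta-\theta'|. \tag{12}$$

For $f=d$ the function $c_d$ can be chosen strictly positive.

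*Proof:* By Proposition 1 it is enough to solve (8) with the family (7), denoted by $e_\theta$, in place of $f$. Write $\mathcal A_\theta(u,c)=(I-P_\theta^*)u+cb$.

Fix $\theta^\circ$. For a small $\eta$, Theorem 1 provides a bounded right inverse $\mathcal R$ of $\mathcal A_{\theta^\circ}$. Near $\theta^\circ$ we have $\|\mathcal A_\theta\mathcal R-I\|\le1/2$. Hence

$$(u_\theta,c(\theta))=(0,1)+\mathcal R(\mathcal A_\theta\mathcal R)^{-1}(e_\theta-b)$$

is a Lipschitz solution in a neighbourhood of $\theta^\circ$.

Suppose $f=d$. If $\lambda(\theta^\circ)>0$, this solution has $c\equiv1$. Suppose $\lambda(\theta^\circ)\le0$, and let $u^d$ be the resulting solution of (2) at $\theta^\circ$. Then $\psi=\ell+u^d$ satisfies

$$P^*\psi-\psi=\lambda+cb. \tag{13}$$

If $c\le0$, then (9) and optional stopping give $G^*\psi\le\psi$ on $\mathcal C$. Since $\psi$ is bounded below there, it converges along the $G$-chain. But $\psi-\varphi$ is bounded on $\mathcal C$, and by (G3) arbitrarily long runs of upward steps occur infinitely often. This contradiction shows that $c(\theta^\circ)>0$, and so $c>0$ nearby.

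Cover $\Theta$ by finitely many such neighbourhoods and combine the local solutions by a Lipschitz partition of unity. Convex combinations preserve both the equation and the positivity of $c$. The result is Lipschitz in $\mathcal L_\eta$ for the smallest $\eta$ used. ■

Fix a positive $c_d$. For admissible $f$ put

$$g_f=c_f/c_d,\qquad \bar f=f^\infty+g_f\lambda^-. \tag{14}$$

Both functions are Lipschitz on $\Theta$.

*Corollary 1:* For frozen $\theta$ and any initial state, almost surely

$$\frac{\ell_n}n\to\lambda^+(\theta),\qquad\frac1n\sum_{i<n}f_\theta(X_i)\to\bar f(\theta).$$

The kernel $P_\theta$ has an invariant probability measure $\mu_\theta^*$ if and only if $\lambda(\theta)<0$. In that case $\bar f(\theta)=\mu_\theta^*(f_\theta)$.

*Proof:* Let $N_n$ count the visits to $B$ before time $n$. By (2), (6), (12) and the strong law for martingales,

$$\sum_{i<n}f(X_i)=nf^\infty+c_fN_n+o(n),\qquad\ell_n=n\lambda+c_dN_n+o(n).$$

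As $\ell_n\ge0$, we have $c_dN_n\ge n\lambda^-+o(n)$. Applying the second identity at the last visit to $B$ before $n$ gives the reverse inequality. The two limits follow.

If $\lambda<0$, the petite set $B$ is visited with positive frequency from every state. The chain is then positive Harris recurrent [16, Chapters 9 and 18], and (5) gives $\mu_\theta^*(V)<\infty$. The ergodic theorem identifies $\bar f$. If $\lambda\ge0$, the positive function $e^{-\eta_0\ell}$ has average zero, which excludes an invariant probability measure. ■

*Remark 2:* For $\lambda(\theta)\le0$, identity (13) shows that $u_\theta-g_f(\theta)(\ell+u_\theta^d)$ solves the ordinary Poisson equation, with right hand side $f_\theta-\bar f(\theta)$. Its Lipschitz constant is at most $C(V+\ell)$, uniformly up to the stability boundary. The general bounds in [7] diverge as the contraction coefficient tends to one.

## IV. The Reflected ODE and the Rate of Convergence

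From now on $H$ is admissible. We write $h^\infty=H^\infty$, $g=g_H$ and $h=h^\infty+g\lambda^-$. By Corollary 1, $h$ is the frozen long-run average of $H$ on all of $\Theta$.

Let $\Gamma$ be the Skorokhod map of the box $\Theta$, which constrains a path to $\Theta$ by normal reflection. It acts coordinatewise, and on step functions it reproduces the projected recursion in (1). We use the following result of [14]. For right-continuous paths with left limits,

$$\sup_{[0,t]}|\Gamma[p]-\Gamma[p']|\le C\sup_{[0,t]}|p-p'|.$$

Restarting at an arbitrary time shows that $\Gamma$ maps Lipschitz paths to Lipschitz paths. All our ODEs, including the classical one, are constrained by $\Gamma$.

*Definition 2:* The *reflected ODE* for $w=(\theta,z)\in\Theta\times[0,\infty)$ is

$$\theta=\Gamma\Big[\theta(0)+\int_0^\cdot h^\infty(\theta)\,\mathrm ds+\int_0^\cdot g(\theta)\,\mathrm dJ\Big], \tag{15}$$

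$$z(t)=z(0)+\int_0^t(\lambda(\theta)-z)\,\mathrm ds+J(t). \tag{16}$$

Here $J$ is absolutely continuous, $J(0)=0$, $0\le\dot J\le\max_\Theta(c_d+|\lambda|)$, and $\dot J=0$ a.e. on $\{z>0\}$.

An *$\varepsilon$-solution* is a right-continuous path with left limits in $\Theta\times[0,\infty)$ that satisfies these conditions with two changes. Errors of size at most $\varepsilon$ may be added inside the bracket in (15) and to the right of (16). The condition $\dot J=0$ is required only on $\{z>\varepsilon\}$.

For an exact solution $\dot z=0$ a.e. on $\{z=0\}$, so $\dot J=\lambda^-(\theta)\mathbf 1\{z=0\}$ a.e. Inside the box the equations therefore read

$$\dot\theta=h(\theta)\ \text{ when }z=0;\qquad\dot\theta=h^\infty(\theta),\ \ \dot z=\lambda(\theta)-z\ \text{ when }z>0. \tag{17}$$

The variable $z$ is a backlog. After $\theta$ has returned to the stability domain, it keeps following $h^\infty$ until the backlog is cleared.

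*Lemma 1:* The reflected ODE has a unique solution $\Phi_t(w^\circ)$ from each $w^\circ$. Every $\varepsilon$-solution $w$ satisfies

$$\sup_{t\le T}|w(t)-\Phi_t(w^\circ)|\le C_T\big(\varepsilon+|w(0)-w^\circ|\big).$$

*Proof:* For existence, delay the arguments of all integrands by $\delta$. On successive intervals of length $\delta$, solve first the one-dimensional reflection problem (16), and then (15). These approximations are equi-Lipschitz on bounded intervals, and any limit point as $\delta\to0$ is a solution.

For an $\varepsilon$-solution put $p=z-J$. Since $z\ge0$, we have $J(t)\ge\sup_{s\le t}p(s)^-$. Since $J$ increases only when $z\le\varepsilon$, we also have $J(t)\le\varepsilon+\sup_{s\le t}p(s)^-$.

Let $(\bar\theta,\bar z,\bar J)$ be an exact solution from $w^\circ$. Put $\varepsilon'=\varepsilon+|w(0)-w^\circ|$ and $E(t)=\sup_{s\le t}|w(s)-\bar w(s)|$. The preceding bounds give

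$$\sup_{[0,t]}\big(|J-\bar J|+|z-\bar z|\big)\le C\varepsilon'+C\int_0^tE(s)\,\mathrm ds.$$

For (15), write

$$\int g(\theta)\,\mathrm dJ-\int g(\bar\theta)\,\mathrm d\bar J=\int\big(g(\theta)-g(\bar\theta)\big)\mathrm dJ+\int g(\bar\theta)\,\mathrm d(J-\bar J). \tag{18}$$

The first term is at most $C\int_0^tE$. The function $g(\bar\theta)$ is Lipschitz in time, so integration by parts bounds the second by $C_T\sup_{[0,t]}|J-\bar J|$. Hence $E(t)\le C_T\varepsilon'+C_T\int_0^tE$. Gronwall's lemma gives the estimate and uniqueness. ■

Start (1) at a time $n_0\ge2$ from a fixed parameter and state. Allow any adapted gain $0<\gamma_n\le1/(n+1)$. Put

$$z_n=\ell_n/n,\qquad w_n=(\theta_n,z_n),\qquad j_n=c_d(\theta_n)b(X_n),$$

and define the noise $\zeta_{n+1}\in\mathbb R^{k+1}$ by

$$\big(H_{\theta_n}(X_{n+1}),\ \xi_{n+1}\big)=\big(h^\infty(\theta_n)+g(\theta_n)j_n,\ \lambda(\theta_n)+j_n\big)+\zeta_{n+1}. \tag{19}$$

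*Lemma 2:* For every deterministic nonincreasing sequence $a_n\ge0$,

$$\Big\|\sup_{N>m}\Big|\sum_{n=m}^{N-1}a_n\zeta_{n+1}\Big|\Big\|_{L^q}\le C\Big(\sum_{n\ge m}a_n^2\Big)^{1/2}. \tag{20}$$

*Proof:* We use the martingale decomposition of [3]. The left side of (19) has conditional mean $f_{\theta_n}(X_n)$, where $f_\theta=(P_\theta^*H_\theta,d_\theta)$. If $u^H$ solves (2) for $H$, then $u^H-H$ solves it for $P^*H$ with the same two constants. With $u=(u^H-H,u^d)$ and $U_n=u_{\theta_n}(X_n)$ we obtain

$$\zeta_{n+1}=M_{n+1}+U_n-U_{n+1}+\big(u_{\theta_{n+1}}-u_{\theta_n}\big)(X_{n+1}), \tag{21}$$

where $(M_n)$ are martingale differences. By (6) and (12), $M_n$ and $U_n$ are bounded in $L^q$. The last term is at most $CV(X_{n+1})^2/n$.

The martingale part satisfies (20) by the inequalities of Burkholder and Minkowski. The last term contributes $C\sum a_n/n$, which is handled by the Cauchy–Schwarz inequality. For the telescoping part, sum by parts and use monotonicity together with $\|\sup_na_n|U_{n+1}|\|_{L^q}\le C(\sum a_n^q)^{1/q}$. ■

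Define the nonincreasing sequence

$$\varepsilon_m=\sup_{m\le m'<N}\Big|\sum_{n=m'}^{N-1}\frac{\zeta_{n+1}}{n+1}\Big|+\sup_{n\ge m}\frac{1+z_n}n.$$

By (6), $z_n$ is bounded in $L^q$. The second supremum therefore has $L^q$-norm at most $C(\sum_{n\ge m}n^{-q})^{1/q}$. With Lemma 2 this gives

$$\|\varepsilon_m\|_{L^q}\le Cm^{-1/2},\qquad\varepsilon_m\to0\ \text{ a.s.} \tag{22}$$

The constant depends on the initial data only through bounds for $V(X_{n_0})$ and $z_{n_0}$. Put $t_n=\sum_{i\le n}1/i$, and let $w(t)=w_n$ on $[t_n,t_{n+1})$.

*Theorem 3:* Let Assumptions 1–3 hold, let $H$ be admissible, and let $\gamma_n=1/(n+1)$.

(i) For every $T>0$ and $m\ge n_0$,

$$\sup_{t\le T}|w(t_m+t)-\Phi_t(w_m)|\le C_T\varepsilon_m.$$

(ii) Suppose that every solution of the reflected ODE tends to $w^*=(\theta^*,z^*)$. Suppose also that, for some $\beta>1/2$ and all $w$ near $w^*$,

$$|\Phi_t(w)-w^*|\le Ce^{-\beta t}|w-w^*|,\qquad t\ge0. \tag{23}$$

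Then, from every initial condition, $w_n\to w^*$ a.s. and $\|w_n-w^*\|_{L^q}=O(n^{-1/2})$.

*Proof:* We have $z_{n+1}=z_n+(\xi_{n+1}-z_n)/(n+1)$. Let $\dot J=j_n$ on $[t_n,t_{n+1})$, and note that $j_n>0$ implies $z_n\le R_0/n$. By (19), $w(t_m+\cdot)$ is a $C\varepsilon_m$-solution. Lemma 1 gives (i).

For (ii) we may assume $\beta\le1$. We first extend (23) to all $w$. Let $z_1=1+\max|\lambda|$. On the compact set $\Theta\times[0,z_1]$ the time needed to enter a neighbourhood of $w^*$ is bounded, by continuity of $\Phi_t$. So (23) holds there with a larger $C$.

If $z>z_1$, then $z(t)\le z_1-1+ze^{-t}$, and the compact set is reached by time $\log z$. Both before and after time $\log z$, the distance from $w^*$ is at most $Cze^{-\beta t}$. Since $z\le C|w-w^*|$, (23) holds everywhere.

We now use geometrically growing intervals, as in [9]. For $m\le n\le Nm$, part (i) gives

$$|w_n-w^*|\le C(m/n)^\beta|w_m-w^*|+C_N\varepsilon_m. \tag{24}$$

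Choose an integer $N$ with $CN^{1/2-\beta}\le1/2$. With $m_i=n_0N^i$ and $e_i=\sqrt{m_i}\,|w_{m_i}-w^*|$,

$$e_{i+1}\le e_i/2+C\sqrt{m_i}\,\varepsilon_{m_i}. \tag{25}$$

By (22), $(e_i)$ is bounded in $L^q$, and $w_{m_i}\to w^*$ a.s. Inequality (24) covers the remaining indices. ■

*Remark 3:* Suppose that $\lambda(\theta^*)<0$ and that $\theta^*$ is locally exponentially stable for the classical ODE, with exponent $\beta$. Then (23) holds near $(\theta^*,0)$. Indeed, a small backlog $z$ is cleared in time $O(z)$, during which $\theta$ moves by $O(z)$. From then on $\theta$ follows the classical ODE.

*Corollary 2:* Let $\theta^*\in\Theta$ and $\beta>1/2$. The conclusions of Theorem 3(ii) hold, with $z^*=\lambda^+(\theta^*)$, in each of the following cases.

(a) Both $\langle h(\theta),\theta-\theta^*\rangle$ and $\langle h^\infty(\theta),\theta-\theta^*\rangle$ are at most $-\beta|\theta-\theta^*|^2$ on $\Theta$. The critical case $\lambda(\theta^*)=0$ is allowed.

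(b) The parameter is scalar and $\lambda(\theta^*)\ne0$. The product $h(\theta)(\theta-\theta^*)$ is negative for $\theta\ne\theta^*$, and at most $-\beta(\theta-\theta^*)^2$ near $\theta^*$.

*Proof:* Equation (16) implies

$$\tfrac{\mathrm d}{\mathrm dt}|z-z^*|\le-|z-z^*|+|\lambda(\theta)-\lambda(\theta^*)|.$$

In case (a), (17) gives $|\theta(t)-\theta^*|\le e^{-\beta t}|\theta(0)-\theta^*|$. So (23) holds globally with any exponent below $\min(\beta,1)$. In case (b), the same argument applies locally if $\lambda(\theta^*)>0$, and Remark 3 applies if $\lambda(\theta^*)<0$.

It remains to prove global attraction in case (b). Let $p\ne\theta^*$ satisfy $\lambda(p)\ge0$. Then $h(p)=h^\infty(p)$, so both fields point strictly towards $\theta^*$ near $p$. A solution leaves a small neighbourhood of $p$ in finite time and cannot return. Thus $p$ is not a limit point of $\theta(t)$.

The limit points form a compact interval. Hence either this interval is $\{\theta^*\}$, or $\lambda<0$ on it. In the second case $z=0$ eventually, and the classical ODE takes $\theta$ to $\theta^*$. The displayed inequality then gives $z\to z^*$. ■

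As an illustration, take Example 1 with a scalar load parameter and $H=a(p-\mathbf 1\{\ell>s\})$, where $a>0$ and $0<p<1$. Let $\pi(\theta)$ be the long-run fraction of waiting times above $s$. Suppose that $\pi=p$ only at an interior point $\theta^*$, and that $a\pi'(\theta^*)>1/2$. Then the error is $O(n^{-1/2})$ in every $L^q$, even if the queue starts in overload.

## V. Failure and Recovery of the Classical ODE

Corollary 2(b) has no analogue in two dimensions.

*Theorem 4:* For every $a>0$ there are birth-and-death chains $P_\theta$, $\theta\in\Theta=[-3,3]^2$, satisfying Assumptions 1–3, and a bounded admissible $H$, both smooth in $\theta$, with the following properties.

(i) $h(\theta)=-a\theta$ on $\Theta$, and the parameters $(0,0)$ and $(2,0)$ lie in the stability domain.

(ii) Start (1) at time $n_0$ from $\theta=(2,0)$ and $\ell=0$, with $\gamma_n=1/(n+1)$. The probability that $(\theta_n)$ has no limit tends to one as $n_0\to\infty$.

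*Proof:* Take a smooth simple closed curve inside $\Theta$ containing the segment $[1,2]\times\{0\}$, traversed leftwards. In a tube around it use arclength $s$ and signed distance $\rho$, $|\rho|\le\rho_0$, as coordinates. Define a smooth field $h^\infty$ on the tube by

$$\dot\rho=-a\rho,\qquad\dot s=v(s)>0,$$

where $v(s)=a\theta_1$ on the segment. Extend it smoothly to $\Theta$. Then $h^\infty(\theta)=-a\theta$ on the rectangle $\mathcal D=[1,2]\times[-\rho_0,\rho_0]$.

Let $T$ be the period of $s$, and let $\tau=a^{-1}\log(8/7)$ be the time spent between $\theta_1=1.6$ and $\theta_1=1.4$ in $\mathcal D$. Put $c_0=\tau e^{-T}/2$ and $\delta=c_0e^{-T}/(4T)$. Choose a smooth $\lambda:\Theta\to[-\delta,1/2]$ that equals $1/2$ on $[1.4,1.6]\times[-\rho_0/2,\rho_0/2]$ and is negative outside the interior of $\mathcal D$.

Let $\ell_{n+1}=(\ell_n\pm1)^+$, where the plus sign has probability $(1+\lambda(\theta))/2$. Assumptions 1–3 hold with a trivial phase. The long-run frequency of state $0$ is $\pi_0=2\lambda^-/(1+\lambda^-)$. Set

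$$H_\theta(\ell)=h^\infty(\theta)+c(\theta)\mathbf 1\{\ell=0\},$$

where $c=0$ on $\mathcal D$ and $c(\theta)=(-a\theta-h^\infty(\theta))/\pi_0(\theta)$ on $\{\lambda<0\}$. The two definitions agree where they overlap, so $c$ is smooth. This proves (i).

Let $\mathcal K=\{|\rho|\le\rho_0/2,\ z\ge c_0/2\}$. A solution of the reflected ODE starting in $\mathcal K$ has

$$z(t)\ge e^{-T}c_0/2-\delta T>0,\qquad t\le T.$$

It therefore follows $h^\infty$ once around the tube. At time $T$ it satisfies $|\rho|\le e^{-aT}\rho_0/2$ and $z\ge c_0-\delta T\ge3c_0/4$. Thus $\Phi_T(\mathcal K)$ lies at a positive distance from the complement of $\mathcal K$.

The solution from $((2,0),0)$ runs along the segment and reaches $\theta=(1.4,0)$ with $z\ge c_0$. This is an interior point of $\mathcal K$. By Theorem 3(i) and induction, the algorithm goes around the tube forever whenever $\varepsilon_{n_0}$ is below a fixed threshold. By (22) this event has probability tending to one. ■

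The failure arises because the parameter travels a long way while an old backlog is being cleared. We therefore reduce the gain when the height is large:

$$\gamma_n=1/D_n,\qquad D_n=n+1+\ell_n\log n. \tag{26}$$

This rule uses the observed height and no other information about the model.

*Theorem 5:* Let Assumptions 1–3 hold, let $H$ be admissible, and use the gain (26). The following statements hold for every initial condition.

(i) Almost surely $\sum\gamma_n=\infty$ and, for every $T>0$,

$$\lim_{m\to\infty}\ \max_{n:\,0\le s_n-s_m\le T}|\theta_n-\bar\theta^{(m)}(s_n-s_m)|=0.$$

Here $s_n=\sum_{n_0\le i<n}\gamma_i$, and $\bar\theta^{(m)}$ solves the classical ODE from $\theta_m$.

(ii) If $\theta^*$ is globally asymptotically stable for the classical ODE on $\Theta$, then $\theta_n\to\theta^*$ a.s.

(iii) If, in addition, $\lambda(\theta^*)<0$ and $\theta^*$ is locally exponentially stable with exponent $\beta>1/2$, then $\sqrt n(\theta_n-\theta^*)$ is bounded in probability.

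*Proof:* All pathwise statements below hold almost surely. By (22) and Kronecker's lemma, $\sum_{i\le n}\zeta_i=o(n)$. Hence $(z_n)$ is bounded by (19), and $\sum\gamma_n=\infty$. We have

$$D_{n+1}-D_n=\xi_{n+1}\log n+1+\ell_{n+1}\log(1+1/n), \tag{27}$$

which has $L^2$-norm $O(\log n)$. It follows that $\sum|\gamma_{n+1}-\gamma_n||U_{n+1}|$ has finite expectation. Using (21), martingale convergence and summation by parts, we conclude that $\sum\gamma_n\zeta_{n+1}$ converges. The Lipschitz property of $\Gamma$ now gives, uniformly in $n\ge m$,

$$|\theta_n-\theta_m|\le C\sum_{i=m}^{n-1}\gamma_i+o(1)\qquad(m\to\infty). \tag{28}$$

*Step 1: $z_n-\lambda^+(\theta_n)\to0$.* Work on the time scale $t_n$. Equation (16) still holds with error $C\varepsilon_m$ after time $t_m$. By this and (28), every sequence of shifts of $(\theta,z,J)$ tending to infinity, with $J$ recentred, has a subsequence converging locally uniformly on $\mathbb R$.

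Any limit is Lipschitz, has bounded $z\ge0$, and satisfies $\dot z=\lambda(\theta)-z+\dot J$ with $\dot J\ge0$. On an interval where $z>0$, the function $J$ is constant. So is $\theta$, by (28), since $n\gamma_n\to0$ along the corresponding indices.

If $z\equiv0$, then $\lambda(\theta)=-\dot J\le0$. Otherwise take a maximal interval $(s,s')$ on which $z>0$, and let $\lambda_0$ be the value of $\lambda(\theta)$ there. If $s$ were finite, then $z(s)=0$ would force $\lambda_0>0$. But then $\lambda(\theta)>0$ just before $s$, which gives $z(s)>0$, a contradiction. So $s=-\infty$, and boundedness forces $z\equiv\lambda_0$ and $s'=\infty$. In both cases $z=\lambda^+(\theta)$, which proves the claim.

*Step 2: Averaging of $j_n$.* By (27) and the boundedness of $z_n$,

$$\gamma_n\xi_{n+1}=\frac{D_{n+1}/D_n-1}{\log n}+o(\gamma_n).$$

Since $0\le x-1-\log x\le(x-1)^2/x$, replacing the numerator by $\log(D_{n+1}/D_n)$ changes it by at most $(D_{n+1}-D_n)^2/n^2$. These errors are summable.

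Put $A_n=\log(D_n/(n+1))$, so that $A_n=O(\log\log n)$. Then

$$\log(D_{n+1}/D_n)=A_{n+1}-A_n+1/n+O(n^{-2}).$$

The series $\sum(A_{n+1}-A_n)/\log n$ converges, by summation by parts. Also $1/(n\log n)=\gamma_n(z_n+o(1))$. Hence $\sum\gamma_n(\xi_{n+1}-z_n+o(1))$ converges for a suitable null sequence $o(1)$. By (19) and Step 1, the same is true of

$$\sum_n\gamma_n\big(j_n-\lambda^-(\theta_n)+o(1)\big). \tag{29}$$

*Step 3: Proof of (i) and (ii).* Interpolate on the time scale $s_n$, with origin at $s_m$. Let $\Lambda(0)=0$, and let $\Lambda$ have derivative $j_n-\lambda^-(\theta_n)$ on the $n$th interval. This derivative is bounded, and $\sup_{[0,T]}|\Lambda|\to0$ as $m\to\infty$ by (29). By (19),

$$\theta=\Gamma\Big[\theta_m+\int_0^\cdot h(\theta)\,\mathrm ds+\int_0^\cdot g(\theta)\,\mathrm d\Lambda+o(1)\Big].$$

Splitting the last integral as in (18) bounds it by

$$C\int_0^t|\theta-\bar\theta^{(m)}|\,\mathrm ds+C_T\sup_{[0,T]}|\Lambda|.$$

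Gronwall's lemma gives (i). Part (ii) follows because attraction to $\theta^*$ is uniform on the compact set $\Theta$.

*Step 4: Proof of (iii).* Let $\delta=-\lambda(\theta^*)/2$, so that eventually $\lambda(\theta_n)\le-\delta$. Put

$$Y_m=\sup_{n\ge m}\Big(\Big|\sum_{i=m}^{n-1}\zeta_{i+1}\Big|-\delta(n-m)\Big).$$

For $x\ge1$, apply (20) with unit weights on the first $\lceil2^ix\rceil$ terms and zero weights afterwards. Markov's inequality gives

$$\mathbb P(Y_m>x)\le C\sum_{i\ge0}(2^ix)^{-q/2}\le Cx^{-3}.$$

By the Borel–Cantelli lemma, $Y_m\le m^{2/5}$ eventually. Likewise $V(X_n)\le n^{1/11}$ eventually, by (6).

The set $B$ is visited infinitely often, since otherwise (19) would give $\ell_n/n\to\lambda(\theta^*)<0$. If $m$ is the last visit before a large $n$, then (19) gives $\ell_n\le C+Y_m=O(n^{2/5})$. As $2/5+1/11<1/2$,

$$\sum_{n\ge m}\Big|\gamma_n-\frac1{n+1}\Big|\,|H_{\theta_n}(X_{n+1})|\le C\sum_{n\ge m}\frac{\ell_nV(X_{n+1})\log n}{n^2}=o(m^{-1/2}).$$

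Thus, on the time scale $t_n$, the path after $t_m$ is a $(C\varepsilon_m+o(m^{-1/2}))$-solution of the reflected ODE. It converges to $(\theta^*,0)$, near which (23) holds by Remark 3. From a random index on, (24) and (25) therefore hold with $\varepsilon_m+o(m^{-1/2})$ in place of $\varepsilon_m$. Iteration gives

$$e_i\le C\sum_{j<i}2^{j-i}\sqrt{m_j}\,\varepsilon_{m_j}+o(1).$$

The sum is bounded in $L^q$ by (22), and (24) again covers the remaining indices. ■

## VI. Discussion

For the chains considered here, the ODE analysis does not need stability of the frozen kernels. The second constant in (2) turns the visits to low states into the reflection term of (15)–(16). With the usual gain, the backlog must be included in the ODE. With the gain (26), the classical ODE suffices.

There are three main restrictions.

- Only one coordinate may escape. Networks in which several queues can be overloaded are not covered.
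- The update may not grow with the height. This excludes an unnormalized queue length or an unnormalized quadratic gradient.
- Example 3 needs $\sigma>0$. Linear systems with purely additive noise lie outside Assumptions 2 and 3.

The constants in Theorem 2 come from a compactness argument and are not explicit. Theorem 5 gives a rate in probability, and we have not proved moment bounds for the normalized gain. We also leave open the limit law of $\sqrt n(\theta_n-\theta^*)$ at a critical root, where the form of (15)–(16) suggests an obliquely reflected Ornstein–Uhlenbeck process.
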